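# Memory Lower Bounds for Fully Distributed Inertial Proximal Neurodynamics on Directed Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article studies how many state vectors the agents of an inertial proximal network need if each is to choose its own time constant. The networks considered exchange states between neighbors, evaluate one proximal operator per agent, and are otherwise linear. Their coefficients may depend on the graph, but not on the objectives or the time constants. Suppose that, at some fixed damping ratio, such a network minimizes sums of strongly convex quadratics for all time constants. We prove that every nonempty set $X$ of agents then stores at least $c(X)+|X|-1$ vectors, where $c(X)$ counts the strongly connected components left when $X$ is deleted. For damping ratios of at least $1/\sqrt2$, the bound is attained on directed rings, where each of the $p$ agents needs $p-1$ vectors. In the same range, it is sharp within one vector per agent on every connected undirected graph, and it determines the least maximal memory within a factor $O(\log^3p)$ on every strongly connected digraph. Without inertia, three vectors per agent suffice on connected undirected graphs, whereas the ring bound persists. Finally, no agentwise lower bound on the damping ratio guarantees stability of the sparse recovery dynamics of Zhao et al.**

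***Index Terms*—Directed networks, inertial neurodynamic approach, memory lower bound, proximal operator, sparse recovery.**

## I. Introduction

Recovering a sparse signal from measurements held by $p$ agents is commonly posed as the $L_1$-minimization problem

$$\min_{x\in\mathbb R^n}\|x\|_1,\quad\text{s.t. }A_ix=b_i,\quad i=1,\dots,p. \tag{1}$$

Zhao et al. [1] proposed a distributed inertial proximal neurodynamic approach (DIProx-NA) for (1) on weight-balanced digraphs. It has the form

$$\ddot z_i+\gamma_i\dot z_i+\theta_i\big(z_i-T_i(z)\big)=0 \tag{2}$$

where $z_i$ consists of two vectors in $\mathbb R^n$ and a multiplier for the local measurements. Their Lemma 8 states that $T$ is nonexpansive. Their Theorem 3 states convergence whenever

$$\underline\gamma^2>2\bar\theta^2/\underline\theta. \tag{3}$$

The design aims at small memory, one-way links, and independently chosen parameters. However, (3) couples the parameters of all agents, and $T$ uses the transposed Laplacian, which requires reversed links. Moreover, $T$ is not nonexpansive (see Section V). We ask whether a better operator $T$ could meet all three aims.

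The closest earlier lower bounds concern the *lifting*, or total memory, of resolvent splittings. Ryu [2] showed that three operators, each evaluated once, require two stored vectors. Malitsky and Tam [3] proved that $p-1$ vectors are necessary and sufficient for $p$ operators, and Morin et al. [4] extended the theory to forward evaluations. Splittings adapted to graphs were developed in [5], [6], [7]. In this theory, an evaluation may use the results of other agents within the same step, and the lower bounds do not involve the communication graph.

On undirected graphs, edge-based splittings [8], [9] are nonexpansive and store one vector per incident edge at each agent. Second-order dynamics driven by nonexpansive or cocoercive operators were analyzed in [10], [11]. For digraphs, Gharesifard and Cortés [12] showed that standard saddle-point dynamics can diverge, and Tegling et al. [13] studied the instability of fixed-gain second-order consensus on large directed rings. These negative results leave open what a network designed for a given graph can do.

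This article makes four contributions for the class of networks in Definition 1.

1. If a network converges on quadratics for all time constants at one fixed damping ratio, every nonempty set $X$ of agents stores at least $c(X)+|X|-1$ vectors. On a directed ring the total is $p(p-1)$, compared with the $p-1$ of [3]. The ring bound holds even if convergence is required only under (3).
2. For nonexpansive operators whose fixed points solve general convex problems, the same bound holds with any finite number of proximal evaluations.
3. Under the local condition $\gamma_i^2\ge2\theta_i$, the bound is exact on directed rings and undirected trees. It is sharp within one vector per agent on connected undirected graphs, and within a factor $O(\log^3p)$ for the maximal memory on strongly connected digraphs.
4. Inertia itself costs memory: the center of a star needs $p-1$ vectors with inertia and at most three without it. For DIProx-NA on problem (1), no rule $\gamma_i^2\ge\mathrm{const}\cdot\theta_i$ guarantees stability.

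Section II collects preliminaries, and Section III defines the networks. Section IV proves the lower and upper bounds. Section V gives two examples, and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, and $e_i$ is a coordinate vector. The indicator $\iota_\Omega$ is $0$ on $\Omega$ and $+\infty$ elsewhere. An overbar or underbar on a parameter denotes its maximum or minimum over the agents. The symbol $\mathrm{bldiag}$ denotes a block diagonal matrix.

## II. Preliminaries

### A. Proximal Operator

All objectives are proper, lower semicontinuous, and convex. For $\sigma>0$, one has $x=\mathrm{prox}_{\sigma f}(w)$ if and only if $(w-x)/\sigma\in\partial f(x)$. Both $\mathrm{prox}_{\sigma f}$ and $2\,\mathrm{prox}_{\sigma f}-\mathrm{Id}$ are nonexpansive [14].

### B. Graph Theory

Throughout, $\mathcal G$ is a strongly connected digraph on $\mathcal V=\{1,\dots,p\}$, with $p\ge2$. An arc $j\to i$ means that agent $i$ can read the state of agent $j$. An undirected edge is a pair of opposite arcs. For $X\subseteq\mathcal V$, let $c(X)$ be the number of strongly connected components of $\mathcal G-X$, called *components* below.

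The following result of Ellingham, Nam, and Voss extends a theorem of Win [15].

*Lemma 1 [16]:* Let $\mathcal G$ be connected and undirected, and let $h_i\ge2$ be integers. If $c(X)\le2+\sum_{i\in X}(h_i-2)$ for every $X\subseteq\mathcal V$, then $\mathcal G$ has a spanning tree in which each vertex $i$ has degree at most $h_i$.

### C. Monic Polynomials

For a nonzero $q\in\mathbb C[s_1,\dots,s_p]$, let $d_i$ be its degree in $s_i$. Call $q$ *monic* if $\prod_is_i^{d_i}$ has coefficient $1$. For $U\subseteq\mathcal V$, let $q[U]$ be the coefficient of $\prod_{l\notin U}s_l^{d_l}$, which is a polynomial in the variables indexed by $U$. Let $\operatorname{low}q$ be the nonzero homogeneous part of $q$ of least degree, and let $\operatorname{ord}q$ be that degree.

*Lemma 2:*

1. One has $(qq')[U]=q[U]\,q'[U]$. Every divisor of a monic polynomial is monic after scaling.
2. Let $q$ divide $P$, both monic, and let the sets $U_j$ partition $U$. If $P[U]=\prod_jP[U_j]$, then $q[U]=\prod_jq[U_j]$.

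*Proof:* Degrees in each variable add under multiplication, which gives the identity in 1). The case $U=\emptyset$ gives the statement about divisors.

In 2), $q[U]$ divides $\prod_jP[U_j]$. By unique factorization, $q[U]=\prod_jg_j$, where $g_j$ is monic and involves only the variables of $U_j$. Taking top coefficients in all other variables gives $g_j=q[U_j]$. ■

### D. Auxiliary Lemma of Convergence

The next lemma adapts the energy argument of [10], [11] by weighting each agent separately.

*Lemma 3:* Let $T$ be a nonexpansive map of a Euclidean space that has a fixed point. If $\gamma_i,\theta_i>0$ and $\gamma_i^2\ge2\theta_i$ for every $i$, each solution of (2) converges to a fixed point. The same holds for $\tau_i\dot z_i+z_i=T_i(z)$ with any $\tau_i>0$.

*Proof:* Let $z^*$ be a fixed point, $u=z-z^*$, and $v=T(z)-z$. Nonexpansiveness gives $2u^Tv+\|v\|^2\le0$. The function

$$V=\sum_i\frac1{\theta_i}\Big(\gamma_i\|u_i\|^2+2u_i^T\dot z_i+\frac{\gamma_i}{\theta_i}\|\dot z_i\|^2\Big)$$

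is positive definite in $(u,\dot z)$ because $\gamma_i^2>\theta_i$. Since $v_i=(\ddot z_i+\gamma_i\dot z_i)/\theta_i$,

$$\dot V=2u^Tv+\|v\|^2-\sum_i\frac{\|\ddot z_i\|^2+(\gamma_i^2-2\theta_i)\|\dot z_i\|^2}{\theta_i^2}\le0 .$$

By LaSalle's principle, a trajectory in the limit set is bounded and has $\ddot z=0$. It is therefore constant and equal to a fixed point. Choosing this point as $z^*$ gives $V\to0$. For the first-order system, use $V=\sum_i\tau_i\|u_i\|^2$, which satisfies $\dot V\le-\|v\|^2$. ■

## III. Problem Transformation

Problem (1) is a special case of

$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^pf_i(x). \tag{4}$$

Call (4) *regular* if $0\in\sum_i\partial f_i(x)$ for some $x$.

*Definition 1:* A *proximal network* on $\mathcal G$ with memories $k_i\ge1$ has states $z_i\in\mathbb R^{nk_i}$, estimates $x_i\in\mathbb R^n$, and an operator

$$x_i=\mathrm{prox}_{\sigma_if_i}(B_iz),\qquad T(z)=Mz+\sum_iC_ix_i. \tag{5}$$

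The matrix $B_i$ and the $i$th block row of $M$ involve only $z_i$ and the states that agent $i$ can read. The matrix $C_i$ vanishes outside block row $i$. These matrices and the steps $\sigma_i>0$ may depend on $\mathcal G$ and $n$, but not on the objectives or the time constants introduced next. Write $k(X)=\sum_{i\in X}k_i$.

The *time constant* of agent $i$ in (2) is $\tau_i=\gamma_i/\theta_i$. If all agents have the same value $\varepsilon=\theta_i/\gamma_i^2$, that is, the same damping ratio $1/(2\sqrt\varepsilon)$, then (2) becomes

$$\varepsilon\tau_i^2\ddot z_i+\tau_i\dot z_i+z_i=T_i(z). \tag{6}$$

The case $\varepsilon=0$ is the system without inertia.

*Definition 2:* Let $\varepsilon\ge0$. A proximal network is *$\varepsilon$-robust* if the following holds for all $\tau\in(0,\infty)^p$ and all $f_i(x)=\frac{h_i}2\|x\|^2-\xi_i^Tx$ with $h_i>0$. Along the solution of (6) that starts at rest at the origin, every $x_i(t)$ converges to the minimizer of (4).

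*Remark 1:* Definition 2 does not require bounded states. A network that works under local rules $\gamma_i^2\ge c_i\theta_i$, whatever the constants $c_i$, is $\varepsilon$-robust for small $\varepsilon>0$. The lower bounds also cover networks in which an agent holds several arbitrary convex terms and evaluates the proximal operator of each once. Indeed, setting all but one of its terms to zero gives the form (5).

For the quadratics in Definition 2, $\mathrm{prox}_{\sigma_if_i}(w)=r_iw+v_i$, where $r_i=1/(1+\sigma_ih_i)$ ranges over $(0,1)$ and $v_i=\sigma_ir_i\xi_i$. Stack the $B_i$ into $B$, and put

$$C=[C_1\ \cdots\ C_p],\qquad R=\mathrm{bldiag}(r_iI_n),\qquad S=\mathrm{bldiag}(s_iI_{nk_i}).$$

Define

$$\begin{aligned}H(r)&=I-M-CRB,\\ P(s;r)&=\det(S+H(r)),\\ \Psi_r(s)&=I+RB(S+H(r))^{-1}C.\end{aligned}$$

The polynomial $P(\cdot\,;r)$ is monic, with degree $nk_i$ in $s_i$. Its coefficient $P(\cdot\,;r)[U]$ is the principal minor of $S+H(r)$ on the blocks in $U$, and depends on $r$ only through $(r_i)_{i\in U}$. For $r\in(0,1)^p$ and any $r'$, Sylvester's determinant identity gives

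$$P(s;r')=P(s;r)\det\big(I+(I-R'R^{-1})(\Psi_r(s)-I)\big). \tag{7}$$

Finally, put $\phi(u)=u+\varepsilon u^2$ and

$$F_\tau(\zeta)=\big(\phi(\tau_1\zeta),\dots,\phi(\tau_p\zeta)\big).$$

For monic $q$, the polynomial $q(F_\tau(\zeta))$ is not identically zero, since its highest power of $\zeta$ comes from the top monomial alone.

*Lemma 4:*

1. Let the network be $\varepsilon$-robust, $r\in(0,1)^p$, and $\tau\in(0,\infty)^p$. Then $\Psi_r(F_\tau(\zeta))$ is analytic for $\operatorname{Re}\zeta>0$ and at $\zeta=0$. Its value at $0$ is $\mathbf 1\pi^T\otimes I_n$, where $\pi$ has positive entries and is independent of $\tau$.
2. If the convergence in Definition 2 holds for (2) with all parameters satisfying (3), then the network is $0$-robust.

*Proof:* 1) The Laplace transform of the stacked estimates is $\Psi_r(F_\tau(\zeta))v/\zeta$. For every $v$, each estimate converges to $\sum_j\pi_jv_j$, where $\pi_j=(\sigma_jr_j\sum_lh_l)^{-1}$. Boundedness of the estimates excludes poles with positive real part. The final value theorem gives the limit at $0$, where the rational function is consequently analytic.

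2\) Given $\tau$, take $\gamma_i=\gamma$ and $\theta_i=\gamma/\tau_i$. Condition (3) holds for large $\gamma$. The transfer matrix is now $\Psi_r(\eta\tau)$ with $\eta=\zeta+\zeta^2/\gamma$, and the argument of 1) applies to it.

Every $\eta\ne0$ with $\operatorname{Re}\eta\ge0$ has the preimage $\zeta=\frac\gamma2(\sqrt{1+4\eta/\gamma}-1)$, whose real part is positive. Thus $\Psi_r(\eta\tau)$ has no pole with $\operatorname{Re}\eta\ge0$ and has the correct value at $0$. It is the transfer matrix of (6) for $\varepsilon=0$, so the estimates of that system converge to the minimizer. ■

## IV. Memory Bounds for Problem (4) Under Directed Graphs

### A. Lower Bounds

Call a monic polynomial $q$ *$\varepsilon$-stable* if $q(F_\tau(\zeta))\ne0$ for all $\tau\in(0,\infty)^p$ and $\operatorname{Re}\zeta>0$.

Robustness concerns only the estimates, so $P$ may have unstable factors that they do not reveal. To remove these, regard $P$ as a polynomial in $r$. Let $\Gamma(s)$ be the monic greatest common divisor of its coefficients, and put $q(s;r)=P(s;r)/\Gamma(s)$.

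*Lemma 5:* If the network is $\varepsilon$-robust, then $q(\cdot\,;r)$ is $\varepsilon$-stable for every $r\in[0,1]^p$.

*Proof:* Let $\mathcal Z=\{s\in\mathbb C^p:q(s;r')=0\text{ for all }r'\}$. This is the common zero set of polynomials with no common factor, so its dimension is at most $p-2$. Its preimage $\mathcal Z'$ under the finite-to-one map $u\mapsto(\phi(u_i))_i$ also has dimension at most $p-2$. The complex multiples of points of $\mathcal Z'$ therefore lie in a proper algebraic subset of $\mathbb C^p$. Hence, for a dense set of positive $\tau$, one has $F_\tau(\zeta)\notin\mathcal Z$ for all $\zeta\ne0$.

Take such a $\tau$ and $r\in(0,1)^p$. Divide (7) by $\Gamma$ and substitute $s=F_\tau(\zeta)$. By Lemma 4, the determinant in (7) has no pole with $\operatorname{Re}\zeta>0$. A zero of $q(F_\tau(\zeta);r)$ there would thus be a zero of $q(F_\tau(\zeta);r')$ for every $r'$, which is impossible. Hurwitz's theorem extends the conclusion to all positive $\tau$ and all $r\in[0,1]^p$. ■

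The next lemma speeds up one group of agents and slows down the others. An integrator in the fast group, placed in a loop with the slow agents, then produces at least three integrations and hence instability. Separating time scales is a standard tool for D-stability [17]. Related restrictions on the monomials of polynomials with the stronger half-plane property appear in [18].

*Lemma 6:* Let $q$ be monic and $\varepsilon$-stable, and let $U\subseteq\mathcal V$. If $\varepsilon=0$, assume also that $q[U\cup\{l\}]=q[U]\,q[\{l\}]$ for every $l\notin U$. Then every monomial of $q$ has degree at least $\operatorname{ord}q[U]$ in the variables of $U$.

*Proof:* Write $q=\sum_\kappa c_\kappa s^\kappa$ with all $c_\kappa\ne0$. Put $\nu=\operatorname{ord}q[U]$, $D=\sum_{l\notin U}d_l$, and

$$a(\kappa)=\nu-\sum_{i\in U}\kappa_i,\qquad b(\kappa)=D-\sum_{l\notin U}\kappa_l\ge0.$$

If $b=0$, the monomial comes from $q[U]$, so $a\le0$. If $\varepsilon=0$ and $b=1$, it comes from some $q[U\cup\{l\}]$, so again $a\le0$. Let $e=\deg\phi$, which is $2$ for $\varepsilon>0$ and $1$ for $\varepsilon=0$. In both cases,

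$$a(\kappa)>0\quad\Longrightarrow\quad b(\kappa)>0\ \text{ and }\ a(\kappa)+e\,b(\kappa)\ge3. \tag{8}$$

Suppose that some monomial has $a>0$, and let $\rho>0$ be the largest ratio $a/b$ among such monomials. Then $a\le\rho b$ for all monomials. Equality holds for some monomial with $a=b=0$ and for some monomial with $a>0$.

Fix $t\in(0,\infty)^p$. For $i\in U$, put $\tau_i=\delta t_i$. For $l\notin U$, put $\tau_l=(t_l\delta^{-\rho}/\varepsilon)^{1/2}$ if $\varepsilon>0$, and $\tau_l=t_l\delta^{-\rho}$ otherwise. As $\delta\downarrow0$,

$$\delta^{-1}\phi(\tau_i\zeta)\to t_i\zeta,\qquad\delta^\rho\phi(\tau_l\zeta)\to t_l\zeta^e .$$

Consequently, locally uniformly in $\zeta$,

$$\delta^{\rho D-\nu}q(F_\tau(\zeta))\ \longrightarrow\sum_{a(\kappa)=\rho b(\kappa)}c_\kappa t^\kappa\,\zeta^{\nu+eD-a(\kappa)-eb(\kappa)}. \tag{9}$$

Choose $t$ so that none of the powers of $\zeta$ in this sum cancels. This is possible because the $t^\kappa$ are distinct monomials. The limit then has degree $\nu+eD$ and is not a monomial. By (8), the two coefficients after its leading coefficient vanish.

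Its roots $\zeta_j$ are therefore not all zero and satisfy $\sum_j\zeta_j=\sum_j\zeta_j^2=0$. If none had positive real part, the first equality would make them all purely imaginary, contradicting the second. Thus the limit in (9) has a root with positive real part. By Hurwitz's theorem, so does $q(F_\tau(\zeta))$ for small $\delta$. This contradicts $\varepsilon$-stability. ■

*Theorem 1:* Let a proximal network be $\varepsilon$-robust for some $\varepsilon>0$. Then every nonempty $X\subseteq\mathcal V$ satisfies

$$k(X)\ \ge\ c(X)+|X|-1. \tag{10}$$

For a $0$-robust network, (10) holds provided that no agent of $X$ has both an arc to and an arc from the same component of $\mathcal G-X$.

*Proof:* Fix $r=(\frac12,\dots,\frac12)$. For $J\subseteq\mathcal V$, let $r^J$ be obtained from $r$ by setting the entries in $J$ to zero. Write $P_J=P(\cdot\,;r^J)$ and $q_J=P_J/\Gamma$. By (7),

$$q_J/q_\emptyset=\det(\Psi_r)_{JJ}.$$

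Substitute $s=F_\tau(\zeta)$ and let $J\ne\emptyset$. By Lemma 4, the matrix $(\Psi_r)_{JJ}$, of size $n|J|$, is analytic at $\zeta=0$ and has rank $n$ there. Its determinant thus vanishes to order at least $n(|J|-1)$. For $J=\{i\}$, the determinant tends to $\pi_i^n$. Since $F_\tau(\zeta)=\zeta\tau+O(\zeta^2)$ and $\tau$ ranges over an open set,

$$\operatorname{ord}q_J\ge\operatorname{ord}q_\emptyset+n(|J|-1),\qquad\operatorname{low}q_{\{i\}}=\pi_i^n\operatorname{low}q_\emptyset. \tag{11}$$

Let $U_1,\dots,U_c$ be the components of $\mathcal G-X$, where $c=c(X)$. Choose $i_j\in U_j$, and put

$$J=X\cup\{i_1,\dots,i_c\},\qquad\nu_j=\operatorname{ord}q_J[U_j].$$

We first bound $\operatorname{ord}q_J$ from above. After the blocks in $X$ are deleted, $S+H(r^J)$ is block triangular with respect to a suitable ordering of the components. Lemma 2 gives $q_J[\mathcal V\setminus X]=\prod_jq_J[U_j]$. This polynomial is the coefficient in $q_J$ of a monomial of degree at most $nk(X)$. Hence

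$$\operatorname{ord}q_J\le nk(X)+\sum_j\nu_j. \tag{12}$$

Next we bound $\operatorname{ord}q_\emptyset$ from below. The vectors $r^J$ and $r^{\{i_j\}}$ agree on $U_j$, so $P_J[U_j]=P_{\{i_j\}}[U_j]$. Dividing by $\Gamma[U_j]$ gives $\operatorname{ord}q_{\{i_j\}}[U_j]=\nu_j$.

By Lemma 5, we may apply Lemma 6 to $q_{\{i_j\}}$ and $U_j$. Its extra hypothesis for $\varepsilon=0$ holds because no $l\notin U_j$ has arcs both to and from $U_j$. For $l\in X$ this is assumed, and for other $l$ it holds because $U_j$ is a component. The principal minor on $U_j\cup\{l\}$ therefore factors, and Lemma 2 transfers the factorization to $q_{\{i_j\}}$.

Thus every monomial of $q_{\{i_j\}}$ has degree at least $\nu_j$ in the variables of $U_j$. By (11), so does every monomial of $\operatorname{low}q_\emptyset$, for every $j$. Since the $U_j$ are disjoint,

$$\operatorname{ord}q_\emptyset\ge\sum_j\nu_j. \tag{13}$$

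Combining (11)–(13) gives $n(|J|-1)\le nk(X)$, which is (10). ■

For nonexpansive operators, the restriction to one proximal evaluation can be dropped.

*Theorem 2:* Extend Definition 1 by letting agent $i$ evaluate $\mathrm{prox}_{\sigma f_i}$ a fixed finite number of times, with fixed steps. Each argument, the block $T_i$, and the agent's estimate are fixed linear functions of the states it reads and its earlier results. Suppose that, for every regular problem (4), $T$ is nonexpansive and has a fixed point, and all estimates at all fixed points are minimizers. Then (10) holds for every nonempty $X$.

*Proof:* Take $f_i=\iota_{\{a_i\}}$. Every evaluation by agent $i$ returns $a_i$, so $T(z)=Mz+\sum_iC_ia_i$, with $M$ and $C_i$ structured as in Definition 1. If all $a_i$ are equal, the problem is regular. In that case a fixed point exists, and $\|M\|\le1$.

Suppose that $a_i\ne a_j$ and a fixed point $z$ exists. Replace each $f_l$ by $\omega_l\|\cdot-a_l\|_1$. When all $\omega_l$ are large enough, every evaluation at $z$ returns the same value as before, so $z$ remains fixed with the same estimates. If $\omega_i$ exceeds the sum of the other weights, the unique minimizer is $a_i$. If $\omega_j$ does, it is $a_j$. This is a contradiction.

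Thus $\sum_iC_ia_i$ lies in the range of $I-M$ exactly when all $a_i$ are equal. Equivalently, $y\mapsto(C_i^Ty)_i$ maps $Y=\ker(I-M^T)$ onto the tuples with zero sum. Partition $\mathcal V$ into the singletons of $X$ and the components of $\mathcal G-X$. Summing $C_i^Ty$ over each part gives a linear map $\Phi$ on $Y$ of rank $n(c(X)+|X|-1)$. It suffices to prove that $\Phi y=0$ whenever $y\in Y$ vanishes on $X$, since then $\operatorname{rank}\Phi\le nk(X)$.

Order the components so that arcs between them point forward. Let $U$ be the last component on which $y$ is nonzero, and let $y^U$ equal $y$ on $U$ and zero elsewhere. On $U$, one has $M^Ty^U=M^Ty=y^U$. Since $\|M^Ty^U\|\le\|y^U\|$, the vector $M^Ty^U$ vanishes outside $U$. Hence $y^U\in Y$, and

$$\sum_{i\in U}C_i^Ty=\sum_{i\in\mathcal V}C_i^Ty^U=0.$$

Subtracting $y^U$ and repeating proves that $\Phi y=0$. ■

### B. Upper Bounds

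A *routed tree* consists of a tree on $\mathcal V$, whose edges need not be links, together with two directed paths in $\mathcal G$ for each tree edge $\{i,j\}$, one from $i$ to $j$ and one from $j$ to $i$. The *load* of an agent is the number of these paths on which it occurs other than as the last vertex.

We run the edge-based splitting of [8], [9] along these paths. Each occurrence counted in the load stores one vector, called a register. Let $a_{ij}$ be the last register on the path from $j$ to $i$, which agent $i$ can read. With $\deg i$ denoting the degree in the tree and sums taken over tree neighbors, put

$$x_i=\mathrm{prox}_{f_i/\deg i}\Big(\frac1{\deg i}\sum_ja_{ij}\Big). \tag{14}$$

The operator $T$ assigns $2x_i-a_{ij}$ to the first register on the path from $i$ to $j$. To every other register it assigns the value of its predecessor.

*Theorem 3:* This is a proximal network whose memories are the loads. If (4) is regular and $\gamma_i^2\ge2\theta_i>0$ with $\gamma_i>0$ for all $i$, then its estimates converge to a common minimizer along every solution of (2). The network is $\varepsilon$-robust for all $0\le\varepsilon\le\frac12$.

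*Proof:* The map $(a_{ij})_j\mapsto(x_i,\dots,x_i)$ is the proximal operator of the function that equals $f_i(x)$ at $(x,\dots,x)$ and $+\infty$ elsewhere. Hence $(a_{ij})_j\mapsto(2x_i-a_{ij})_j$ is nonexpansive. Every register enters exactly one such map or is copied exactly once, so $T$ is nonexpansive.

At a fixed point, registers are constant along paths, and $a_{ij}+a_{ji}=2x_i=2x_j$ on each tree edge. All estimates thus equal some $x$. The vectors $g_i=\sum_j(a_{ij}-x)\in\partial f_i(x)$ sum to zero, so $x$ is a minimizer.

Conversely, let $g_i\in\partial f_i(x)$ sum to zero. By removing leaves one at a time, one finds $y_{ij}=-y_{ji}$ on the tree edges with $g_i=\sum_jy_{ij}$. Setting $a_{ij}=x+y_{ij}$, with registers constant along paths, gives a fixed point. Lemma 3 completes the proof. ■

*Remark 2:* For a feasible problem (1), take $f_i=\iota_{\{A_ix=b_i\}}$ and let one agent simulate an additional leaf holding $\|\cdot\|_1$. This costs that agent two more vectors. The problem is polyhedral and hence regular. The resulting sparse recovery dynamics use only linear operations, local projections, and soft thresholding, and they need neither weight balance nor reversed links. The routes are chosen from the whole graph, but each pair $(\gamma_i,\theta_i)$ is chosen locally.

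To control the loads on a general digraph, define

$$\Lambda=\max_{X\ne\emptyset}\frac{c(X)+|X|-1}{|X|}\ \ge1 .$$

The next proof uses the region-growing technique for digraphs of [19], [20].

*Lemma 7:* Give the vertices positive weights $w_v$ with total $W$. Let $d(i,j)$ be the least weight of a directed path from $i$ to $j$, including both ends. Every $K\subseteq\mathcal V$ with $|K|\ge2$ contains distinct $i,j$ such that

$$\max\{d(i,j),d(j,i)\}\le\frac{4\Lambda W\log_2^2p}{|K|-1}.$$

*Proof:* Scale the weights so that the minimum of the left side over pairs in $K$ is $4$. Then $W\ge4$. We claim that every $U\subseteq\mathcal V$ has a subset $X_U$ with

$$|X_U|\le w(U)\max\{0,\log_2w(U)\}\ln W$$

such that no component of the graph induced on $U\setminus X_U$ contains two points of $K$.

We use induction on $|U|$. If no component of the graph induced on $U$ contains two points of $K$, take $X_U=\emptyset$. Otherwise there are $i,j\in K\cap U$ with $4\le d_U(i,j)<\infty$, where $d_U$ is the distance within $U$. Define

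$$E(\rho)=\{v\in U:d_U(i,v)-w_v<\rho\le d_U(i,v)\},\qquad m(\rho)=\int_0^\rho|E(t)|\,dt .$$

Define $m'$ in the same way, starting from $j$ in the reversed graph. Since $d_U(i,v)+d_U(v,j)-w_v\ge4$, each $v$ contributes at most $w_v$ to $m(2)+m'(2)$. By symmetry, assume that $m(2)\le w(U)/2$.

A shortest path from $i$ to $j$ meets $E(\rho)$ for every $0<\rho\le4$, so $m(1)\ge1$. Therefore

$$\int_1^2\frac{|E(\rho)|}{m(\rho)}\,d\rho=\ln\frac{m(2)}{m(1)}\le\ln W .$$

Choose $\rho\in[1,2]$ with $|E(\rho)|\le m\ln W$, where $m=m(\rho)$. Let $U_1=\{v\in U:d_U(i,v)<\rho\}$ and $U_2=U\setminus(U_1\cup E(\rho))$. No arc leads from $U_1$ to $U_2$. Moreover, $w(U_1)\le m$ and $w(U_2)\le w(U)-m$. The set $X_U=E(\rho)\cup X_{U_1}\cup X_{U_2}$ proves the claim, because $1\le m\le w(U)/2$ gives

$$m+m\log_2m+(w(U)-m)\log_2w(U)\le w(U)\log_2w(U).$$

Now let $X=X_{\mathcal V}$, which is nonempty because $\mathcal G$ is strongly connected. Then

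$$|K|-1\le c(X)+|X|-1\le\Lambda|X|\le\Lambda W\log_2^2W .$$

If $W\le p$, this gives $|K|-1\le\Lambda W\log_2^2p$. If $W>p$, the same inequality is trivial. With the chosen scaling, it is the assertion. ■

*Theorem 4:* Let $0<\varepsilon\le\frac12$, and let $k^*$ be the least value of $\max_ik_i$ among $\varepsilon$-robust proximal networks on $\mathcal G$.

1. On a directed ring, every agent needs $p-1$ vectors. On an undirected tree, every agent needs as many vectors as its degree. In each case one network attains all these bounds. For rings with $p\ge3$, the statement also holds for $\varepsilon=0$, and for networks required to converge only under (3).
2. Let $\mathcal G$ be undirected. For every $\varepsilon$-robust network with memories $k_i$, some spanning tree gives an $\varepsilon$-robust network with memories at most $k_i+1$. If $\Delta^*$ is the least maximum degree of a spanning tree, then $k^*\in\{\Delta^*-1,\Delta^*\}$, and both cases occur.
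3. On every strongly connected digraph, $\Lambda\le k^*\le26\Lambda\log_2^3p$.

*Proof:* 1) Take $X=\{i\}$ in Theorem 1. Deleting a vertex leaves $p-1$ components in a ring, and as many components as its degree in a tree. In a ring with $p\ge3$, the predecessor and successor of $i$ lie in different components. The lower bound therefore holds for $\varepsilon=0$, and under (3) by Lemma 4.

On the ring, the two paths of any tree edge add one to every load, so all loads are $p-1$. On an undirected tree, use the tree itself with paths of one arc. Theorem 3 applies, also under (3), which implies $\gamma_i^2\ge2\theta_i$.

2\) By (10), $c(X)\le1+\sum_{i\in X}(k_i-1)$. Lemma 1 with $h_i=k_i+1$ gives the spanning tree. Together with Theorem 3, this yields $\Delta^*-1\le k^*\le\Delta^*$. Trees have $k^*=\Delta^*$ by 1).

A complete graph with $p\ge3$ has $\Delta^*=2$ and $k^*=1$. To see this, use the classical product-space splitting

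$$w_i=\frac2p\sum_jz_j-z_i,\qquad x_i=\mathrm{prox}_{f_i}(w_i),\qquad T_i=2x_i-w_i .$$

It is nonexpansive because $z\mapsto w$ is orthogonal. Its fixed points are $z_i=x-g_i$ with $g_i\in\partial f_i(x)$ and $\sum_ig_i=0$, where all estimates equal $x$. Lemma 3 applies.

3\) The lower bound is Theorem 1. For the upper bound, we use exponential weights as in [21]. Start with $K=\mathcal V$ and unit weights. While $|K|\ge2$, join the pair from Lemma 7 by a tree edge, routed along two shortest paths. Double the weight of each vertex in the union of these paths, and delete one end of the new edge from $K$. This produces a routed tree.

Each step multiplies $W$ by at most $1+8\Lambda\log_2^2p/(|K|-1)$. Since $\sum_{j=1}^{p-1}1/j\le\log_2p$, the final total weight satisfies

$$\log_2W\le\log_2p+\frac8{\ln2}\Lambda\log_2^3p\le13\Lambda\log_2^3p .$$

A vertex is doubled at most $\log_2W$ times, and its load increases by at most two each time. ■

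*Remark 3:* The scope of these results differs from earlier work as follows.

1. *Location of memory:* The choice $X=\mathcal V$ in (10) gives the count $p-1$ of [3]. To our knowledge, the bounds for the other sets are new. They rely on links carrying states, as in [1], and do not apply to the sequential evaluations across agents allowed in [3].
2. *Spanning trees:* In an undirected graph, $c(X)+|X|-1$ is the classical lower bound on the total degree of $X$ in a spanning tree [22]. Theorem 1 shows that the same quantity constrains networks that use all links and arbitrary linear combinations.
3. *Restrictions:* The proof of Theorem 1 uses arbitrarily large ratios of time constants and arbitrarily large curvatures $h_i$. Nothing is claimed for designs tuned to bounded ranges, or for designs that exploit the special structure of (1).

## V. Illustrative Examples

### A. Sparse Recovery by DIProx-NA

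Let $\mathcal G$ be weight-balanced with Laplacian $L_p$. Put $L=L_p\otimes I_n$ and $A=\mathrm{bldiag}(A_i)$, and let $\boldsymbol\alpha,\boldsymbol\beta$ be the diagonal matrices of the agents' penalty parameters. The operator of [1, Eq. (17)] is

$$T(x,\lambda,\mu)=\begin{pmatrix}\mathrm{prox}_{\|\cdot\|_1}\big(x-\boldsymbol\alpha Lx-\boldsymbol\beta A^T(Ax-b)-A^T\lambda-L^T\mu\big)\\ \lambda+Ax-b\\ \mu+Lx\end{pmatrix}.$$

It is never nonexpansive. Choose $\mu_0$ with $L^T\mu_0\ne0$. For large $t$,

$$T(0,0,(t+1)\mu_0)-T(0,0,t\mu_0)=(-L^T\mu_0,\,0,\,\mu_0),$$

whose norm exceeds $\|\mu_0\|$. The proof in [1] applies the Baillon–Haddad theorem to an operator that is not a gradient.

*Theorem 5:* Let $n>p$, $a>0$, $A_i=ae_i^T$, and $b_i=A_ie_1$, so that the solution of (1) is $e_1$. For every $\boldsymbol\alpha$, $\boldsymbol\beta$, and $\varepsilon>0$, there are parameters with $\gamma_i^2=\theta_i/\varepsilon$ for all $i$ such that every equilibrium of DIProx-NA is unstable and some trajectories grow exponentially.

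*Proof:* The first coordinates of all $x_i$ and $\mu_i$, together with $\lambda_1$, form a closed subsystem. Scalar soft thresholding differs from the identity by at most one. In this subsystem, $z-T(z)$ therefore equals $Hz$ plus a bounded term, where, with $e_1\in\mathbb R^p$,

$$H=\begin{pmatrix}Q&ae_1&L_p^T\\-ae_1^T&0&0\\-L_p&0&0\end{pmatrix},\qquad Q=\operatorname{diag}(\alpha_i)L_p+\beta_1a^2e_1e_1^T .$$

At any equilibrium, the first coordinate of each $x_i$ equals $1$, so the bounded term is locally constant.

If $H(x,\lambda,\mu)=0$, the last two block rows give $x=0$. Multiplying the first block row by $\mathbf 1^T$ gives $\lambda=0$, and then $\mu$ is a multiple of $\mathbf 1$. The same argument applies to $H^T$. Both kernels are thus spanned by $y=(0,0,\mathbf 1)$, and $\operatorname{adj}H$ is a nonzero multiple of $yy^T$.

Let $S$ be diagonal, with entry $s_i$ for each variable of agent $i$. The linear part of $P(s)=\det(S+H)$ is $\operatorname{tr}(S\operatorname{adj}H)$, a nonzero multiple of $\sum_is_i$. In particular, $P$ contains the monomial $s_2$. However, the $3\times3$ block of $H$ belonging to agent $1$ has two proportional rows, so $\operatorname{ord}P[\{1\}]\ge1$. By Lemma 6, $P$ is not $\varepsilon$-stable.

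For some $\tau$, the linear part of (6) therefore has an eigenvalue $\zeta$ with $\operatorname{Re}\zeta>0$, and every equilibrium is unstable. Pairing the state $(z,\dot z)$ with a corresponding left eigenvector gives a scalar equation $\dot\eta=\zeta\eta+O(1)$. Its solutions grow exponentially when $|\eta(0)|$ is large. ■

These parameters need not satisfy (3). Theorem 5 rules out replacing (3) by a local damping-ratio condition, but it does not decide convergence under (3) itself.

### B. Networks Without Inertia

Let $\mathcal G$ be connected and undirected. We combine the proximal augmented Lagrangian flow of [23] with the saddle-point coupling studied in [12]. Agent $i$ stores $z_i=(u_i,y_i,\mu_i)$, computes

$$x_i=\mathrm{prox}_{f_i}(u_i+y_i),\qquad g_i=u_i+y_i-x_i\in\partial f_i(x_i),$$

and follows

$$\tau_i\dot u_i=-g_i-(Lu)_i-(L\mu)_i,\qquad\tau_i\dot y_i=u_i-x_i,\qquad\tau_i\dot\mu_i=(Lu)_i. \tag{15}$$

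*Theorem 6:* For every regular problem (4), all positive $\tau_i$, and every initial state, the estimates of (15) converge to a common minimizer. In particular, (15) is a $0$-robust proximal network with $k_i=3$.

*Proof:* At an equilibrium, $u=x$, $Lx=0$, and $g=-L\mu$, so the estimates equal a common minimizer. An equilibrium exists by regularity, since the range of $L$ consists of the tuples with zero sum. Mark one equilibrium by a star, and put $V=\frac12\sum_i\tau_i\|z_i-z_i^*\|^2$. Then

$$\dot V=-(g-g^*)^T(x-x^*)-\|u-x\|^2-u^TLu\le0 .$$

On a trajectory in the limit set, $u=x$ and $Lu=0$. Hence $y$, $\mu$, and $g=y$ are constant. Then $\dot u$ is constant, and it is zero by boundedness. The limit set therefore contains an equilibrium, and centering $V$ there proves convergence. ■

On a star, Theorem 1 requires $p-1$ vectors at the center for every $\varepsilon>0$, while three suffice for $\varepsilon=0$. This also shows that the extra hypothesis for $\varepsilon=0$ in Theorem 1 cannot be dropped.

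## VI. Conclusion

For linearly wired inertial proximal networks, a free choice of time constants forces the memory bound $k(X)\ge c(X)+|X|-1$. Under the local condition $\gamma_i^2\ge2\theta_i$, routed tree splittings attain it on directed rings and undirected trees, and come within one vector per agent on all connected undirected graphs. Within this class, bounded memory, one-way links, and independent time constants cannot be had together on all weight-balanced digraphs. It remains open to close the polylogarithmic gap on general digraphs and to determine the memory needed when the ratios of the time constants are bounded.
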